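# A Capacity Theorem for Learning with Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizers for label differential privacy (LabelDP) are usually designed by optimizing a proxy, such as the probability of keeping the true label. We determine which randomizer is optimal for learning, and what risk it achieves. For every loss on finite label and prediction sets and every $\varepsilon$, we give an exact formula for the limiting minimax excess risk of learning $N$ hypotheses from $n$ locally privatized labels, as a function of $(\ln N)/n$. The formula is an optimization problem over a single example. It is attained by multi-stage training with a new randomizer, `SaddleRR`, that needs only the prior predicted by the previous stage. The value cannot be improved by arbitrary interaction or by a vanishing $\delta$. Nor can it be improved by a trusted curator who holds all the labels and receives priors, gradients, or any subexponential amount of information about the inputs. We also give the exact formula for one stage, and evaluate the optimal constant for multiclass classification.

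## 1 Introduction

In many learning problems the inputs are public and only the labels are sensitive. Label differential privacy [5, 2] models this situation, and its basic tool is Warner's randomized response (`RR`) [25].

Ghazi, Golowich, Kumar, Manurangsi and Zhang [10] proposed to train in stages. The model from one stage predicts a prior on each label of the next stage, and that label is randomized by `RRWithPrior`, which maximizes the probability of returning it unchanged. Later randomizers minimize the loss between the true and noisy labels [11], minimize it subject to unbiasedness [1], or unify such rules [19]. These criteria are proxies for the risk of the trained model. The framework itself was not known to be optimal either. Ghazi et al. [10] asked whether one can do better with the tools of DP-SGD, with a trusted curator who knows the prior, or with approximate DP.

We answer these questions for the minimax risk over finite classes. Fix a loss $\ell$, and think of $\log_2 N$ as the size of the model in bits. We show (Theorem 1) that if $(\ln N)/n\to R$, then the optimal excess risk under local LabelDP converges to

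$$
\max_{U,A,Y}\Big\{\ \mathbb E\min_a\mathbb E[\ell(a,Y)\mid U]-\mathbb E\,\ell(A,Y)\ \ :\ \ \max_{Q} I\big(A;Q_U(Y)\mid U\big)\le R\ \Big\}.
$$

Here $Y$ is one label, $A$ is the prediction of the best hypothesis, $U$ is an auxiliary context, and each $Q_u$ is an $\varepsilon$-DP randomizer. In words, the risk is the largest advantage that a hypothesis can have while every private view of the label carries at most $R$ nats about its prediction. For one stage the formula is the same, except that $Q$ may not depend on $U$.

The value is attained within the framework of [10], with a different randomizer and trainer. The matching lower bound covers fully interactive local protocols, which in general can be exponentially stronger than sequential ones [15]. It also covers *split* protocols, in which the learner converses with a trusted curator who holds all the labels. Examples are central mechanisms that are given the priors, noisy label histograms over clusters, and DP-SGD in which the curator subsamples and aggregates per-label gradients. For worst-case classes, then, the three questions of [10] have negative answers unless the curator can work with the inputs themselves. This last qualification is necessary (Section 6).

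Minimax rates under LabelDP were known up to constant or logarithmic factors for particular problems, including convex optimization [7, 12] and nonparametric prediction [27]. The closest general theory is that of Chen and Rakhlin [6], who bound locally private risk by a decision-estimation coefficient. That coefficient is an optimization over the whole model class. Their general upper and lower bounds also differ by a factor of about $\log N$ in the sample size, which in our regime is of order $n$. To our knowledge, no matching characterization for general losses was known.

Several of our tools are borrowed. Staircase mechanisms are due to Kairouz, Oh and Viswanath [16]. Our trainer adapts exploration by optimization [18, 17], with a second potential that lets the prior stay frozen for a whole stage. The lower bound combines random experts [4] with soft covering [13, 8]. One of its steps is a sharp high-probability counterpart of the information bounds for two-party DP in [20].

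### 1.1 Applications to Classification

For $K$ classes and the 0-1 loss, we obtain the following (Section 6).

- In the realizable case, the optimal randomizer maximizes the mutual information between the true and noisy labels under the prior.
- In the agnostic case, small excess risk $\alpha$ takes $(2V+o(1))\ln N/\alpha^2$ examples, for an explicit $V=V(K,\varepsilon)$. Two stages and a black-box empirical risk minimizer achieve this.
- For $\varepsilon\ge3$, the constant $V$ does not depend on $K$. At $\varepsilon=3$, privacy costs a factor of about $1.22$ in sample size. With $K=100$, any one-stage method loses a further factor of at least $1.41$.
- For fixed $\varepsilon$, any method built on `RRWithPrior` loses a factor $\Omega(K)$, whatever priors and trainer it uses.

For other losses, stages can save a factor $\Theta(K)$, and for $\varepsilon\le 1$ they never save more.

## 2 Preliminaries

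Fix $K\ge2$, a finite prediction set $\mathcal A$, a loss $\ell:\mathcal A\times[K]\to[0,1]$ with $\min\ell=0$, and $\varepsilon>0$. We write $\Delta(\cdot)$ for the probability simplex and extend $\ell$ linearly to $\Delta(\mathcal A)$. Information is measured in nats. A *randomizer* is a channel $Q$ on $[K]$ with $Q(z|y)\le e^\varepsilon Q(z|y')$ for all $z,y,y'$.

A class $H$ consists of at most $N$ functions $\mathcal X\to\mathcal A$. The examples $(x_i,y_i)$, $i\in[n]$, are i.i.d. from an unknown $P$. A protocol exchanges finitely many messages over finite alphabets and produces a transcript $\tau$. From $\mathbf x=(x_i)$ and $\tau$ it outputs a predictor $f:\mathcal X\to\Delta(\mathcal A)$. With $\mathcal L(f,P)=\mathbb E_P\,\ell(f(x),y)$, its *excess risk* is $\mathbb E\,\mathcal L(f,P)-\min_{h\in H}\mathcal L(h,P)$.

**Definition 2.1 (LabelDP).** A protocol is $(\varepsilon,\delta)$-LabelDP if, for all $\mathbf x$, all $\mathbf y,\mathbf y'$ differing in one label, and all sets $\mathcal T$,
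$$\Pr[\tau\in\mathcal T\mid\mathbf x,\mathbf y]\le e^\varepsilon\Pr[\tau\in\mathcal T\mid\mathbf x,\mathbf y']+\delta .$$

**Definition 2.2 (Models).**

- In a *local* protocol, everyone knows $\mathbf x$ and only user $i$ knows $y_i$. Public coins are allowed, and users may speak repeatedly and in an adaptive order.
- A *one-stage* protocol is a local protocol in which each user applies one randomizer, chosen from $\mathbf x$ and the public coins.
- In a *$b$-bit split* protocol, a learner who knows $\mathbf x$ interacts with a curator who knows $\mathbf y$. The learner has at most $2^b$ possible sequences of messages. The curator's communication is unrestricted.

The *minimax excess risk* of a model is $\sup_H\inf_{\text{protocol}}\sup_P$ of the excess risk. The protocol must be $(\varepsilon,\delta)$-LabelDP, and $P$ must satisfy $\min_h\mathcal L(h,P)\le\theta$. The choice $\theta=1$ is the agnostic case and $\theta=0$ is the realizable case.

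We use the following minimax theorem [22]. Let $X$ be compact and convex, let $Y$ be convex, and let $\Psi(x,y)$ be continuous and concave in $x$ and continuous and convex in $y$. Then $\max_x\inf_y\Psi=\inf_y\max_x\Psi$.

Proofs omitted from the main text appear in the Supplementary Material.

## 3 The Optimal Randomizer with Prior

For $(A,Y)\sim\nu\in\Delta(\mathcal A\times[K])$ and $Z\sim Q(\cdot|Y)$, define

$$
\ell(\nu)=\mathbb E\,\ell(A,Y),\qquad g(\nu)=\min_a\mathbb E\,\ell(a,Y)-\ell(\nu),
$$
$$
I(\nu,Q)=I(A;Z),\qquad J(\nu)=\max_Q I(\nu,Q).
$$

Thus $g(\nu)$ is the advantage of $A$ over the best constant prediction. Letting $\omega$ range over probability measures on laws $\nu$, set

$$
\alpha^\star(R,\theta)=\max\{\mathbb E_\omega g:\ \mathbb E_\omega\ell\le\theta,\ \ \mathbb E_\omega\max_Q I(\nu,Q)\le R\},\tag{1}
$$
$$
\alpha_1^\star(R,\theta)=\max\{\mathbb E_\omega g:\ \mathbb E_\omega\ell\le\theta,\ \ \max_Q\mathbb E_\omega I(\nu,Q)\le R\}.\tag{2}
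$$

**Theorem 1.** *Fix $\theta\in[0,1]$ and $R>0$. Let $n\to\infty$ with $(\ln N)/n\to R$ and $\delta\to0$, where $\delta=0$ is allowed. The minimax excess risk converges to*

1. *$\alpha^\star(R,\theta)$ for local protocols;*
2. *$\alpha^\star(R,\theta)$ for $b$-bit split protocols, whenever $b/n\to\infty$ and $b=e^{o(n)}$;*
3. *$\alpha_1^\star(R,\theta)$ for one-stage protocols.*

This section constructs the randomizer. Section 4 proves the upper bounds and Section 5 proves the lower bounds.

### 3.1 Algorithm: `SaddleRR`

Let $\mathcal W$ be the polytope of nonnegative vectors $(w_S)_{S\subseteq[K]}$ with $\sum_Sw_Se^{\varepsilon\mathbf 1[y\in S]}=1$ for every $y$. Each $w\in\mathcal W$ defines a *staircase* channel $Q_w(S|y)=w_Se^{\varepsilon\mathbf 1[y\in S]}$ [16], whose output is a set of labels.

Every randomizer $Q$ is a post-processing of some $Q_w$. Indeed, each vector $Q(z|\cdot)$ lies in a cube $[c,ce^\varepsilon]^K$, so it equals $\sum_Sc_{z,S}\,e^{\varepsilon\mathbf 1_S}$ with $c_{z,S}\ge0$, and we can take $w_S=\sum_zc_{z,S}$. Hence all our optimizations over $Q$ may be restricted to $\mathcal W$. On $\mathcal W$ the information is linear:

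$$
I(\nu,Q_w)=\sum_Sw_S\operatorname{Ent}\big(1+(e^\varepsilon-1)\,\nu(S|A)\big),\tag{3}
$$

where $\operatorname{Ent}(X)=\mathbb E[X\ln X]-\mathbb EX\ln\mathbb EX$. For parameters $\lambda>0$ and $\beta\ge0$, put

$$
F(\nu,Q)=g(\nu)-\beta\ell(\nu)-\lambda I(\nu,Q),\qquad\Gamma(p,Q)=\max_{\nu:\ \nu_Y=p}F(\nu,Q).
$$

> **Algorithm 1: `SaddleRR`**
>
> **Input:** A label $y\in[K]$. **Parameters:** A prior $p\in\Delta([K])$, and $\lambda,\beta$.
>
> 1. Let $w\in\mathcal W$ minimize the convex function $\Gamma(p,Q_w)$, and write $Q^p=Q_w$.
> 2. Output $z\sim Q^p(\cdot|y)$.

#### 3.1.1 Privacy Analysis

The vector $w$ does not depend on $y$, and $Q_w(S|y)\in\{w_S,e^\varepsilon w_S\}$. So `SaddleRR` is $\varepsilon$-DP.

### 3.2 The Value of `SaddleRR`

Let $L=2+\beta+2\lambda\varepsilon$.

**Lemma 2.** *For every randomizer $Q$, the function $I(\cdot,Q)$ is $2\varepsilon$-Lipschitz and $F(\cdot,Q)$ is $L$-Lipschitz in total variation.*

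*Proof.* In the interior of the simplex, the derivative of $I$ along $\dot\nu$ is
$$\sum_{a,y,z}\dot\nu(a,y)\,Q(z|y)\ln\frac{\Pr[z|a]}{\Pr[z]}.$$
Each logarithm lies in $[-\varepsilon,\varepsilon]$. Both terms of $g$ are 1-Lipschitz. ∎

Let $G=\sup_p\Gamma(p,Q^p)$ and $G_1=\min_Q\max_\nu F(\nu,Q)$. Both depend on $\lambda$ and $\beta$. In (1) the randomizer may depend on the whole joint law $\nu$. The next lemma shows that the label prior $\nu_Y$ is enough.

**Lemma 3.** *$\alpha^\star(R,\theta)=\inf_{\lambda>0,\beta\ge0}(G+\lambda R+\beta\theta)$. The same holds with $\alpha_1^\star$ and $G_1$.*

*Proof.* On $\{\nu:\nu_Y=p\}$ the functions $g$ and $\ell$ are affine. The law of $Z$ is fixed there, so $I(\nu,Q)$ is a KL divergence between two linear functions of $\nu$, and is convex. By (3) and the minimax theorem, $\Gamma(p,Q^p)=\max_{\nu_Y=p}(g-\beta\ell-\lambda J)$. Therefore

$$
G+\lambda R+\beta\theta=\max_\omega\ \mathbb E_\omega\big[g-\beta(\ell-\theta)-\lambda(J-R)\big].
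$$

The measures $\omega$ form a weakly compact convex set, so we may exchange $\max_\omega$ with $\inf_{\lambda,\beta}$. This gives (1). For (2), argue in the same way with the variables $(\beta,\lambda,\lambda w)$, in which the objective is affine. ∎

## 4 Application of `SaddleRR`: Multi-Stage Training

The trainer solves one small convex program per example. Its solution consists of a prediction $f$, a forecast $p$ of the label, and a rule $r$ for reweighting the hypotheses.

**Lemma 4.** *Let $\mu\in\Delta(\mathcal A)$, let $\bar p\in\Delta([K])$ be positive, and let $\kappa>0$. There are $f\in\Delta(\mathcal A)$, a positive $p\in\Delta([K])$, and positive $r(\cdot|z)\in\Delta(\operatorname{supp}\mu)$ such that, for all $a\in\operatorname{supp}\mu$ and $y\in[K]$,*

$$
\ell(f,y)-(1+\beta)\ell(a,y)-\lambda\sum_zQ^{\bar p}(z|y)\ln\frac{r(a|z)}{\mu(a)}-\kappa\ln\frac{p(y)}{\bar p(y)}\ \le\ G+\frac{L^2}{8\kappa}.\tag{4}
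$$

*Proof.* Average the left side over $(a,y)\sim\nu$. The result is linear in $\nu$ and convex in $(f,p,r)$. Its infimum over $(f,p,r)$ is

$$
F(\nu,Q^{\bar p})-\lambda\,\mathrm{KL}(\nu_A\|\mu)-\kappa\,\mathrm{KL}(\nu_Y\|\bar p).
$$

Let $t=\mathrm{TV}(\nu_Y,\bar p)$. The law $\bar p(y)\nu(a|y)$ has label marginal $\bar p$ and is at distance $t$ from $\nu$. So Lemma 2 gives $F(\nu,Q^{\bar p})\le G+Lt$. By Pinsker's inequality, the infimum is at most $G+Lt-2\kappa t^2\le G+L^2/(8\kappa)$.

By the minimax theorem, the same bound holds for $\inf_{f,p,r}\max_{a,y}$. After discarding outputs $z$ of probability zero, the maximum diverges when any entry of $p$ or $r$ tends to zero. Hence the infimum is attained. ∎

> **Algorithm 2: Multi-Stage Training with `SaddleRR`**
>
> **Input:** Examples $(x_i,y_i)_{i\in[n]}$. **Parameters:** $\lambda,\beta$, and a number $T$ of stages dividing $n$.
>
> 1. Split $[n]$ into $T$ consecutive blocks of equal size. Let $q_1$ be uniform on $H$, let $M^{(0)}(x)$ be uniform on $[K]$, and let $\kappa=L\sqrt{T/(8\ln K)}$.
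> 2. For $t=1$ to $T$:
>    - (a) Each user $i$ in block $t$ releases $z_i=$ `SaddleRR`$(y_i)$ with prior $M^{(t-1)}(x_i)$.
>    - (b) For each $i$ in block $t$, in order:
>      - For any $x$, let $\mu_i^x$ be the law of $h(x)$ under $h\sim q_i$. Let $(f_i(x),p_i(x),r_i^x)$ solve (4) for $\mu_i^x$ and $M^{(t-1)}(x)$.
>      - Set $q_{i+1}(h)=q_i(h)\,r_i^{x_i}(h(x_i)|z_i)\,/\,\mu_i^{x_i}(h(x_i))$.
>    - (c) Let $M^{(t)}$ be the average of the functions $p_i$ over block $t$.
> 3. Output $\frac1n\sum_if_i$.

Each label is used once, in step (a). So this is a local $\varepsilon$-LabelDP protocol.

**Theorem 5.** *For every $H$ and $P$, the excess risk of Algorithm 2 is at most*

$$
G+\beta\min_h\mathcal L(h,P)+\lambda\,\frac{\ln N}{n}+L\sqrt{\frac{\ln K}{2T}}.
$$

*Proof.* The update keeps $q_i$ a positive probability vector. Let $h^\star$ be optimal in $H$, and let $\mathrm{CE}(M)=-\mathbb E_P\ln M(x)(y)\ge0$. The example $(x_i,y_i)$ is independent of the functions $f_i$, $p_i$ and $M^{(t-1)}$. Apply (4) with $a=h^\star(x_i)$ and $y=y_i$, and take expectations:

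$$
\mathbb E\,\mathcal L(f_i,P)-(1+\beta)\mathcal L(h^\star,P)\le G+\frac{L^2}{8\kappa}+\lambda\,\mathbb E\ln\frac{q_{i+1}(h^\star)}{q_i(h^\star)}+\kappa\,\mathbb E\big[\mathrm{CE}(M^{(t-1)})-\mathrm{CE}(p_i)\big].
$$

Sum over $i$. The logarithms telescope to at most $\ln N$. By convexity, $\mathrm{CE}(M^{(t)})$ is at most the average of $\mathrm{CE}(p_i)$ over block $t$. So the last brackets sum to at most $(n/T)\,\mathrm{CE}(M^{(0)})=(n/T)\ln K$. Divide by $n$ and substitute $\kappa$. ∎

*Proof of the upper bounds in Theorem 1.* For local protocols, discard fewer than $T$ examples and apply Theorem 5. Let $n\to\infty$ and then $T\to\infty$, and use Lemma 3. In particular, any fixed accuracy is reached with a number of stages independent of $n$ and $N$.

For split protocols, the learner sends each prior rounded to a finite $\eta$-net, which takes $O_\eta(n)$ bits in total. The rounding adds at most $L\eta$ to the bound in Lemma 4.

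For one stage, every user applies the randomizer attaining $G_1$. Then Lemma 4 holds without the forecast $p$ and with right side $G_1$, and the rest of the proof is unchanged. ∎

## 5 Optimality of Multi-Stage Training

The hard class is a random code. We show that beating the best context-dependent constant prediction requires list decoding this code, and that no private protocol can do so.

### 5.1 The Hard Instance

Fix $\gamma_0>0$ and take an optimal $\omega$ in (1), or in (2) for one-stage protocols. The point mass at a zero-loss pair has $g=\ell=J=0$. Give it a small weight in $\omega$, and then round $\omega$ to a fine finite net of its support. By Lemma 2 we obtain a finite mixture $(\omega_u,\nu_u)_{u\in\mathcal U}$ with three properties:

- its objective is within $\gamma_0$ of the optimum;
- it meets the information constraint with some $R'<R$;
- either $\mathbb E_\omega\ell<\theta$, or $\ell(\nu_u)=0$ for all $u$.

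Fix $0<\gamma<\min\{\gamma_0,(R-R')/2\}$. Let $\mu_u$ and $p_u$ be the marginals of $A$ and $Y$ under $\nu_u$, and let $W_u(a|y)=\nu_u(a|y)$.

Let $B=\lceil\sqrt n\rceil$ and $N'=\lfloor N/|\mathcal U|^B\rfloor$, so that $(\ln N')/n\to R$. An input is

$$
x=\big(c,\ (a_{j,u})_{j\in[N'],\,u\in\mathcal U}\big),
$$

where $c$ is uniform on $[B]$ and $a_{j,u}\sim\mu_u$, all independently. For $j\in[N']$ and $\sigma\in\mathcal U^B$, let $h_{j,\sigma}(x)=a_{j,\sigma(c)}$. These functions form $H$.

Under $P_{j,\sigma}$, the label is drawn from $\nu_{\sigma(c)}(\cdot\,|\,h_{j,\sigma}(x))$. Under the *null* distribution $P_{0,\sigma}$, it is drawn from $p_{\sigma(c)}$. We draw $j$ uniformly and the entries of $\sigma$ i.i.d. from $\omega$.

Write $u_i=\sigma(c_i)$, and call $\mathbf a_j=(h_{j,\sigma}(x_i))_{i\in[n]}$ the $j$th *codeword*. Given $\sigma$ and $\mathbf c=(c_i)$, the codewords are i.i.d. with law $\boldsymbol\mu=\bigotimes_i\mu_{u_i}$.

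Let $\Pr_0$ denote the following experiment. Run the protocol under the null, and then draw a *ghost* codeword $\bar{\mathbf a}$ with independent entries $\bar a_i\sim W_{u_i}(\cdot|y_i)$. Define

$$
\rho(\mathbf a)=\frac{\Pr_0[\bar{\mathbf a}=\mathbf a\mid\mathbf x,\sigma,\tau]}{\boldsymbol\mu(\mathbf a)}=\frac{\Pr_0[\tau\mid\mathbf x,\sigma,\bar{\mathbf a}=\mathbf a]}{\Pr_0[\tau\mid\mathbf x,\sigma]}.
$$

Conditioning on $\bar{\mathbf a}=\mathbf a_j$ gives the labels their law under $P_{j,\sigma}$. Hence

$$
\rho(\mathbf a_j)\ \text{ is the density of }(\mathbf x,\sigma,\tau)\text{ under }P_{j,\sigma}\text{ with respect to the null.}\tag{5}
$$

### 5.2 The Information in a Private Transcript

**Lemma 6.** $\Pr_0[\ln\rho(\bar{\mathbf a})>n(R'+\gamma)]\to0$.

*Proof.* Let $\mathcal F_i$ be generated by $\mathbf x,\sigma,\tau,\bar a_1,\dots,\bar a_{i-1}$, and let $\pi_i$ be the law of $y_i$ given $\mathcal F_i$. For $\pi\in\Delta(\operatorname{supp}p_u)$, put $\phi_u(\pi)=\mathrm{KL}(W_u\pi\|\mu_u)$. This function is continuous and bounded. By the chain rule,

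$$
\ln\rho(\bar{\mathbf a})=\sum_i\ln\frac{(W_{u_i}\pi_i)(\bar a_i)}{\mu_{u_i}(\bar a_i)}.
$$

Given $\mathcal F_i$, the $i$th term has mean $\phi_{u_i}(\pi_i)$. Its conditional variance is bounded, because $t\ln^2t$ is bounded on $[0,1]$. By Chebyshev's inequality for martingales, it suffices to show that with probability tending to one,

$$
\sum_i\phi_{u_i}(\pi_i)\le n(R'+\gamma/2)+o(n).\tag{6}
$$

*One-stage protocols.* Condition on $\mathbf x$ and the public coins. These determine the randomizers $Q_i$ and are independent of $\sigma$. The $i$th term of (6) then depends only on $u_i$ and user $i$'s message, and has mean $\sum_u\omega_uI(\nu_u,Q_i)\le R'$. Terms with $c_i\ne c_l$ are independent, and $\Pr[c_i=c_l]=1/B$. Chebyshev's inequality gives (6).

*Local and split protocols.* Here we use only Definition 2.1. Measure how far a posterior is from respecting pure privacy by

$$
\psi_u(\pi)=\sum_{y,y'\in\operatorname{supp}p_u}\Big(\frac{\pi(y)}{p_u(y)}-e^\varepsilon\frac{\pi(y')}{p_u(y')}\Big)_+.
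$$

We claim that there are a constant $C$ and vectors $v_u$ with $\langle v_u,p_u\rangle=0$ such that

$$
\phi_u(\pi)\le J(\nu_u)+\gamma/2+\langle v_u,\pi\rangle+C\psi_u(\pi)\quad\text{for all }\pi.\tag{7}
$$

To see this, let $\Phi_C$ be the concave envelope of $\phi_u-C\psi_u$. By Carathéodory's theorem,
$$\Phi_C(p_u)=\sum_{s=1}^{K+1}t_s\,(\phi_u-C\psi_u)(\pi^s)$$
for a convex combination $\sum_st_s\pi^s=p_u$. This value is nonnegative, since $\phi_u(p_u)=\psi_u(p_u)=0$. Therefore $\sum_st_s\psi_u(\pi^s)=O(1/C)$.

Take a subsequential limit of $(t_s,\pi^s)_s$ as $C\to\infty$. In the limit, $Q(s|y)=t_s\pi^s(y)/p_u(y)$ is $\varepsilon$-DP on $\operatorname{supp}p_u$. It extends to $[K]$ by treating all other labels as one fixed label of the support. Moreover, $\sum_st_s\phi_u(\pi^s)=I(\nu_u,Q)\le J(\nu_u)$. Since $\Phi_C$ is nonincreasing in $C$, we get $\Phi_C(p_u)\le J(\nu_u)+\gamma/2$ for all large $C$. A supergradient of $\Phi_C$ at the relative interior point $p_u$ now gives (7).

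Sum (7) over $i$. There are three random terms to control.

First, $\frac1n\sum_iJ(\nu_{u_i})\to\mathbb E_\omega J\le R'$ in probability, since $u_i$ and $u_l$ are independent unless $c_i=c_l$.

Second, the labels are independent given $\mathbf x,\sigma$. So the channel from $y_i$ to $o=(\tau,\bar a_1,\dots,\bar a_{i-1})$ is $(\varepsilon,\delta)$-DP. By Bayes' rule,

$$
\mathbb E_0[\psi_{u_i}(\pi_i)\mid\mathbf x,\sigma]=\sum_{y,y'}\sum_o\big(\Pr[o|y]-e^\varepsilon\Pr[o|y']\big)_+\le K^2\delta .
$$

Thus $\sum_i\psi_{u_i}(\pi_i)=o(n)$ in probability.

Third, let $\xi_i=\langle v_{u_i},\pi_i\rangle=\mathbb E_0[v_{u_i}(y_i)\mid\mathcal F_i]$. This variable is bounded and is $\mathcal F_l$-measurable for $l>i$. Given $\mathbf x,\sigma$, the variables $v_{u_l}(y_l)$ are independent and centered. By Cauchy–Schwarz,

$$
\mathbb E_0\Big(\sum_i\xi_i\Big)^2=\sum_i\mathbb E_0\,\xi_i^2+2\sum_i\mathbb E_0\Big[\xi_i\sum_{l>i}v_{u_l}(y_l)\Big]=O(n^{3/2}).
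$$

So $\sum_i\xi_i=o(n)$ in probability, and (6) follows. ∎

### 5.3 From the Ghost Codeword to the Code

Let $D=N'e^{-\gamma n}$. The next lemma says that the actual codewords sample $\min(\rho,D)$ well, even though the protocol depends on them.

**Lemma 7.** *For local protocols, and for split protocols with $b=e^{o(n)}$, with $\Pr_0$-probability tending to one,*

$$
\frac1{N'}\sum_j\min\{\rho(\mathbf a_j),D\}\ \ge\ \mathbb E_{\mathbf a\sim\boldsymbol\mu}\min\{\rho(\mathbf a),D\}-2\gamma .
$$

*Proof.* Condition on $\sigma$ and $\mathbf c$. Call a function $\rho'\ge0$ with $\mathbb E_{\boldsymbol\mu}\rho'\le1$ *undersampled* if the average of $\min(\rho',D)$ over the codewords is more than $\gamma$ below its $\boldsymbol\mu$-mean. The summands are independent, lie in $[0,D]$, and have mean at most 1. By the Chernoff bound, a fixed $\rho'$ is undersampled with probability at most

$$
\zeta=\exp\big(-\gamma^2N'/(2D)\big)=\exp\big(-\gamma^2e^{\gamma n}/2\big).
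$$

*Local protocols.* For fixed $\mathbf x$, the probability of $\tau$ is a product of factors that each involve at most one label. So the labels remain independent given $\mathbf x,\sigma,\tau$, and $\rho(\mathbf a)=\prod_im_i(a_i)/\mu_{u_i}(a_i)$ for some distributions $m_i$.

Round the entries of each $m_i$ down to multiples of $n^{-2}$. This gives $\rho'\le\rho$ with $\mathbb E_{\boldsymbol\mu}(\rho-\rho')\le|\mathcal A|/n$. There are only $e^{O(n\log n)}$ possible functions $\rho'$. With probability tending to one, none of them is undersampled.

*Split protocols.* Write $\Pr[\tau|\mathbf x,\mathbf y]=s(\tau,\mathbf x)\,t(\tau,\mathbf y)$. Here $s\le1$ is the product of the conditional probabilities of the learner's messages, and $t$ is the corresponding product for the curator. The factor $s$ cancels in $\rho$. So $\rho=\rho_\tau$ is determined by $\tau$ and does not otherwise depend on the codewords.

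For each fixed sequence of learner messages, $t$ sums to at most 1 over the curator's messages. Hence $\sum_\tau t(\tau,\mathbf y)\le2^b$. Under the null, $\mathbf y$ is independent of the codewords, and so

$$
\Pr\nolimits_0[\rho_\tau\text{ is undersampled}]\le\sum_\tau\mathbb E_{\mathbf y}\,t(\tau,\mathbf y)\cdot\zeta\le2^b\zeta\to0.\qquad∎
$$

### 5.4 Proof of the Lower Bounds in Theorem 1

Fix $\sigma$ and a predictor $f$. Let $d_j(x)=\nu_{\sigma(c)}(\cdot\,|\,h_{j,\sigma}(x))-p_{\sigma(c)}\in\mathbb R^K$. Then

$$
\mathcal L(f,P_{j,\sigma})-\mathcal L(f,P_{0,\sigma})=\mathbb E_x\langle\ell(f(x),\cdot),d_j(x)\rangle .
$$

Given $c$, the $d_j$ are independent and centered. So they are orthogonal in $L^2$, with norms at most 1. By Bessel's inequality, the squares of these differences sum to at most $K$. The list

$$
\Lambda=\{j:\mathcal L(f,P_{j,\sigma})<\mathcal L(f,P_{0,\sigma})-\gamma\}
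$$

therefore has at most $K/\gamma^2$ elements.

Now let $f$ be the output of the protocol, so that $\Lambda$ is a function of $(\mathbf x,\sigma,\tau)$. We have
$$\mathbb E_{\boldsymbol\mu}\min(\rho,D)\ge\Pr\nolimits_0[\rho(\bar{\mathbf a})\le D\mid\mathbf x,\sigma,\tau].$$
Since $R-\gamma>R'+\gamma$, Lemma 6 shows that the mean of the right side tends to 1. By (5) and Lemma 7, the true index $j$ satisfies

$$
\Pr[j\notin\Lambda]=\mathbb E_0\,\frac1{N'}\sum_{j'\notin\Lambda}\rho(\mathbf a_{j'})\ \ge\ 1-2\gamma-o(1)-\frac{K}{\gamma^2}\cdot\frac D{N'}=1-2\gamma-o(1).
$$

Under the null, the label depends on $x$ only through $c$. Hence $\mathcal L(f,P_{0,\sigma})\ge\frac1B\sum_c\min_a\mathbb E_{y\sim p_{\sigma(c)}}\ell(a,y)$. On the other hand, $\mathcal L(h_{j,\sigma},P_{j,\sigma})=\frac1B\sum_c\ell(\nu_{\sigma(c)})$.

So when $j\notin\Lambda$, the excess loss of $f$ is at least $\frac1B\sum_cg(\nu_{\sigma(c)})-\gamma$. In every case it is at least $-1$. The excess risk, averaged over $(j,\sigma)$, is thus at least $\mathbb E_\omega g-5\gamma-o(1)$.

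Finally, $\mathcal L(h_{j,\sigma},P_{j,\sigma})\le\theta$ with probability $1-o(1)$ over $\sigma$. Some admissible $P_{j,\sigma}$ therefore has excess risk at least $\mathbb E_\omega g-5\gamma-o(1)$. Letting $\gamma_0\to0$ completes the proof. ∎

These inputs are exponentially long only for convenience. Appendix B shows that inputs of $O(b+n)$ bits suffice against $b$-bit split protocols.

## 6 Evaluating the Formula

### 6.1 Classification

Let $\mathcal A=[K]$ and $\ell(a,y)=\mathbf 1[a\ne y]$.

**Corollary 8.** *In the realizable case,*
$$\alpha^\star(R,0)=\max\big\{\mathbb E[1-\max_yp(y)]\ :\ \mathbb E\max_QI_{Y\sim p}(Y;Z)\le R\big\},$$
*where the maximum is over random priors $p$. It is attained by multi-stage training with the randomizer that maximizes $I(Y;Z)$ under the prior.*

*Proof.* The constraint $\theta=0$ forces $A=Y$ in (1), which gives the formula. It also lets us take $\beta\ge2\lambda\varepsilon$ in Lemma 3 at no cost. Every $\nu$ is within total variation $\ell(\nu)$ of the law of $(Y,Y)$. So Lemma 2 gives $\Gamma(p,Q)=1-\max_yp(y)-\lambda I(Y;Z)$. ∎

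For the agnostic case, define

$$
V_k=\frac{(k-1)^2}{k^2(e^\varepsilon-1)^2}\min_{1\le d<k}\frac{\big(k+(e^\varepsilon-1)d\big)^2}{d(k-d)},\qquad V=\max_{2\le k\le K}V_k .
$$

In particular, $V_2=\frac14\coth^2(\varepsilon/2)$. The number $kV_k$ is the optimal constant for estimating a distribution on $k$ symbols by subset selection [24, 26].

**Theorem 9.** *Let $s=1/\cosh(\varepsilon/2)$. As $R\to0$, the following hold.*

1. *$\alpha^\star(R,1)^2/(2R)\to V$. Two stages come arbitrarily close to this constant. They access $H$ only through evaluations of returned hypotheses and a number of cost-sensitive empirical risk minimizations independent of $n$ and $N$.*
2. *If $\varepsilon\ge3$, then $V=V_2$ for every $K$.*
3. *$(1-1/K)(1+s)V_2-o(1)\ \le\ \alpha_1^\star(R,1)^2/(2R)\ \le\ (1+s)^2V_2$.*

The second stage applies subset selection to the labels whose prior is close to the largest. Thus the idea in [10] of pruning to the top labels is asymptotically optimal. Returning a single label is not.

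**Proposition 10.** *Fix $\alpha\le1/2$. Consider protocols that pass each label once through `RRWithPrior`, in a fixed order, with priors computed arbitrarily from $\mathbf x$ and earlier outputs. If $(\ln N)/n\to R>4(e^\varepsilon-1)^2\alpha^2/K$, their agnostic minimax excess risk is at least $\alpha-o(1)$.*

**A curator who sees the inputs.** Some restriction on the curator is needed in Theorem 1. The exponential mechanism [21] samples $h$ with probability proportional to $e^{-\eta\cdot\mathrm{mistakes}(h)}$. It is $2\eta$-LabelDP, and the standard PAC-Bayes bound gives excess risk at most $R/\eta+\eta/8$. For $R\le\varepsilon^2/32$, the best choice of $\eta$ gives the non-private rate $\sqrt{R/2}$. Access to the inputs therefore saves a factor $4V>1$ in sample size as $R\to0$.

### 6.2 The Benefit of Stages

By Theorem 9, stages save at most a factor 4 for agnostic classification at small excess risk. For other losses they can save much more.

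**Proposition 11.** *There are absolute constants $c,C>0$ such that the following hold for $\varepsilon\le1$. Every loss satisfies $\alpha_1^\star(R,\theta)\le\alpha^\star(CKR,\theta)$. For infinitely many $K$, some loss satisfies $\alpha^\star(c\varepsilon^2,1)\le1/5$ and $\alpha_1^\star(C\varepsilon^2/K,1)\ge1/4$.*

## 7 Conclusions and Future Directions

We characterized the limiting minimax risk of local and split LabelDP learning for every loss on finite sets. Multi-stage training with learned priors attains it, provided that the randomizer is chosen for its worst-case information about the best hypothesis.

The result is asymptotic and concerns the worst class of a given size. Particular classes can be easier, and a curator may help on them. Three questions remain. First, is there a single-letter formula for a curator who also sees the inputs? Second, Algorithm 2 keeps a weight for each hypothesis, and `SaddleRR` solves a program with $2^K$ variables. Can a black-box trainer attain (1) for every loss, as it does in Theorem 9? Third, what is the exact value for a fixed number $T\ge2$ of stages?

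---

# Supplementary Material

## A Missing Proofs

Write $E=e^\varepsilon$. For a set $X\subseteq[K]$ of size $k\ge2$ and $t\in[0,1]$, define $\nu_{X,t}$ as follows. The prediction $A$ is uniform on $X$. The label $Y$ equals $A$ with probability $t$, and is otherwise uniform on $X$. For the 0-1 loss, $g(\nu_{X,t})=t(1-1/k)$. If $d=|S\cap X|$, a second-order expansion gives

$$
\operatorname{Ent}\big(1+(E-1)\nu_{X,t}(S|A)\big)=(1+O(t))\,\frac{(E-1)^2t^2\,\frac dk(1-\frac dk)}{2\big(1+(E-1)\frac dk\big)}.\tag{8}
$$

### A.1 Proof of Theorem 9, Part 1

**Lower bound.** Averaging the constraints of $\mathcal W$ over $y\in X$ gives $\sum_Sw_S\big(1+(E-1)|S\cap X|/k\big)=1$. With (3) and (8), this yields $J(\nu_{X,t})\le(1+O(t))\,g(\nu_{X,t})^2/(2V_k)$. Use this single law in (1), with the best $k$.

**Upper bound.** Fix a small $\gamma>0$. Let $\eta=\gamma^3$, and assume that $\bar R=\ln(N+1)/n$ is sufficiently small in terms of $\gamma$. Constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$. From the `RR` output for a label $y$ we can compute a bounded unbiased estimate $\hat e\in\mathbb R^K$ of the indicator vector of $y$.

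*Stage 1.* Apply `RR` to $\lceil\gamma n\rceil$ labels. We find a finite partition $c(x)$ of $\mathcal X$ and priors $\bar p_c$ such that every $h\in H$ satisfies

$$
\mathrm{dev}(h):=\mathbb E\,\big\|\Pr[y=\cdot\mid c(x),h(x)]-\bar p_{c(x)}\big\|_1\le\eta.\tag{9}
$$

We use the standard energy-increment argument [23, 14]. Start with the trivial partition and repeat the following, using a fresh equal share of the stage-1 data for each step.

- Estimate the probabilities $\Pr[c,y]$, clip and normalize, to obtain priors with $\mathbb E\|\Pr[y=\cdot\mid c(x)]-\bar p_{c(x)}\|_1\le\eta/8$.
- For every table $\chi(c,a)\in\{\pm1\}^K$, maximize over $h$ the empirical mean of $\langle\chi(c(x),h(x)),\hat e-\bar p_{c(x)}\rangle$. Stop if all these maxima are at most $\eta/2$. Otherwise refine the partition by the values of a maximizer $h$ that exceeds $\eta/2$.

For fixed $h$, the largest population mean over $\chi$ is $\mathrm{dev}(h)$. Suppose that all the empirical means are accurate to $\eta/8$. Then stopping implies (9). A refinement has $\mathrm{dev}(h)\ge3\eta/8$, so it moves the conditional law of $y$ by at least $\eta/4$ in expected $\ell_1$ norm. It therefore raises $\mathbb E\|\Pr[y=\cdot\mid c(x)]\|_2^2\in[0,1]$ by at least $\eta^2/(16K)$.

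So the numbers of rounds, cells and tables are bounded independently of $n$ and $N$. By Hoeffding's inequality and a union bound, stage 1 fails with probability $e^{-\Omega_\gamma(n)}$.

*Stage 2.* In cell $c$, let $X_c=\{y:\bar p_c(y)\ge\max\bar p_c-\gamma\}$. Let $k=|X_c|$, and let $d$ attain the minimum in $V_k$. A public coin selects one of two branches for each remaining example.

- With probability $\gamma$, apply `RR`.
- Otherwise, let $y'=y$ if $y\in X_c$, and let $y'$ be uniform on $X_c$ if not. Output a $d$-subset $Z\subseteq X_c$ with probability proportional to $E^{\mathbf 1[y'\in Z]}$. If $k=1$, output nothing.

Both branches are $\varepsilon$-DP. Give the prediction $a$ the score

$$
\hat s(a)=\begin{cases}\dfrac{\mathbf 1[\text{subset branch}]}{1-\gamma}\cdot\dfrac{(k-1)(k+(E-1)d)}{(E-1)\,d(k-d)}\Big(\mathbf 1[a\in Z]-\dfrac dk\Big),&a\in X_c,\\[2ex]\dfrac{\mathbf 1[\text{RR branch}]}{\gamma}\Big(\hat e_a-\dfrac1k\displaystyle\sum_{a'\in X_c}\hat e_{a'}\Big),&a\notin X_c,\end{cases}
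$$

where the first line is zero if $k=1$. Let $h_0(x)$ be a most likely label under $\bar p_{c(x)}$. Output the $h\in H\cup\{h_0\}$ with the largest total score.

We have $\Pr[a\in Z\mid y'=a]=dE/(k+(E-1)d)$. By symmetry, it follows that in all cases
$$\mathbb E[\hat s(a)\mid x,y]=\mathbf 1[a=y]-\mathbf 1[y\in X_c]/k.$$
Differences of scores are thus unbiased for differences of accuracy.

Every score is $O(1/\gamma)$ in absolute value, and has second moment $O(1/\gamma)$ given $(x,y)$. Now suppose that $a\in X_c$ and $y\sim\bar p_c$. Then $y'$ is within total variation $K\gamma$ of uniform, and hence so is $Z$. For uniform $Z$ we have $\mathbb E(\mathbf 1[a\in Z]-d/k)^2=d(k-d)/k^2$. So in this case the second moment is at most $V+O(\gamma)$.

Call $h$ *competitive* if its accuracy is at least that of $h_0$ minus $\eta$. The most accurate hypothesis is competitive. By Hoeffding's inequality, so is the output, except with probability $e^{-\Omega_\gamma(n)}$.

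Condition (9) also holds for $h_0$, and it places the accuracy of each $h$ within $\eta$ of $\mathbb E\,\bar p_{c(x)}(h(x))$. Hence a competitive $h$ has $\Pr[h(x)\notin X_{c(x)}]\le3\eta/\gamma$. Using (9) once more, its score has second moment at most
$$V+O(\gamma)+O(\eta/\gamma^2)=V+O(\gamma).$$

The deviation of the most accurate hypothesis's mean score from its expectation has mean zero. So, up to the failure events, the excess risk is at most the expected maximum deviation over competitive hypotheses. Bernstein's maximal inequality bounds the excess risk by

$$
\sqrt{2(V+O(\gamma))\bar R}+O(\bar R/\gamma)+e^{-\Omega_\gamma(n)}.
$$

For small $\bar R$ this is $\sqrt{2(V+O(\gamma))\bar R}$. Theorem 1 transfers the bound to $\alpha^\star$. ∎

### A.2 Proof of Theorem 9, Parts 2 and 3

**Part 2.** Here $E\ge20$. For $3\le k\le E+1$, take $d=1$ and put $r=\sqrt{k-1}$. Then $V_k\le V_2$ follows from $r+(E-1)r/k\le(E+1)/2$, which is equivalent to $2(r^2+1)\le(E-1)(r-1)$. This holds at $r=\sqrt2$ and at $r=\sqrt E$, and in between by convexity.

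For $k>E+1$, take $d=\lceil k/(E+1)\rceil$. Then $r=d/(k-d)$ lies in $[1/E,\,2/(E-1)]$, and

$$
(E-1)^2V_k\le\frac1r+2E+E^2r\le\frac{E-1}2+2E+\frac{2E^2}{E-1}\le5E\le\frac{(E+1)^2}4=(E-1)^2V_2 .
$$

**Part 3.** In (2), let $\omega$ be the law of $\nu_{X,t}$ for a uniformly random pair $X$, so that $g=t/2$. A set $S$ of size $rK$ splits the pair with probability $2r(1-r)K/(K-1)$. In that case (8) equals $(1+O(t))\,g^2(E-1)^2/(E+1)$, and otherwise it is zero. We also have $\sum_Sw_S(1+(E-1)|S|/K)=1$, and

$$
\frac{1+(E-1)r}{r(1-r)}=\frac1r+\frac E{1-r}\ge(1+\sqrt E)^2=(E+1)(1+s).
$$

Together these give $\max_Q\mathbb E_\omega I(\nu,Q)\le(1+O(t))\,g^2\big/\big(2(1-1/K)(1+s)V_2\big)$, which is the lower bound.

For the upper bound, apply binary `RR` with parameter $\varepsilon/2$ to each bit of the one-hot encoding of $y$ [9]. Output the $h$ that maximizes the sum of the noisy bits in positions $h(x_i)$. The mean of such a bit is a constant plus $\tanh(\varepsilon/4)$ times the accuracy of $h$. Hoeffding's maximal inequality bounds the excess risk by $\coth(\varepsilon/4)\sqrt{\ln N/(2n)}$. Finally, $\coth(\varepsilon/4)=(1+s)\coth(\varepsilon/2)$. ∎

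### A.3 Proof of Proposition 10

For any prior, `RRWithPrior` selects a set $S$ of some size $k$. It applies `RR` on $S$ to labels in $S$, and maps all other labels to a uniform element of $S$.

Take $\nu=\nu_{[K],t}$ with $t=\alpha/(1-1/K)\le2\alpha$, so that $g(\nu)=\alpha$. For $z\in S$,

$$
\Pr[Z=z\mid A=a]=\frac1k+t\,\frac{E-1}{E+k-1}\Big(\mathbf 1[a=z]-\frac{\mathbf 1[a\in S]}k\Big).
$$

Bounding the KL divergence by the $\chi^2$ divergence,

$$
I(A;Z)\le\frac{k(k-1)}K\cdot\frac{t^2(E-1)^2}{(E+k-1)^2}\le\frac{4(E-1)^2\alpha^2}K=:R'.
$$

Now run the argument of Section 5 with this single law. The posterior $\pi_i$ is determined by user $i$'s randomizer $Q_i$ and output. Given the earlier outputs, the bounded variable $\phi(\pi_i)$ has mean $I(\nu,Q_i)\le R'$. So (6) follows from Azuma's inequality, and the rest of the argument is unchanged. ∎

### A.4 Proof of Proposition 11

We need two estimates. First, $\operatorname{Ent}(X)\le\operatorname{Var}(X)$ whenever $X\ge1$, and $\sum_Sw_S\le1$. So (3) gives

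$$
\max_Q\mathbb E_\omega I(\nu,Q)\le(E-1)^2\max_S\mathbb E_\omega\operatorname{Var}\big(\nu(S|A)\big).\tag{10}
$$

Second, let $\chi$ be any map on labels. Consider the randomizer $Q_\chi$ that publishes uniformly random signs for the values of $\chi$, together with binary `RR` of the sign of $\chi(y)$. By Pinsker's inequality,

$$
I(\nu,Q_\chi)\ge\tfrac12\tanh^2(\varepsilon/2)\ \mathbb E\,\big\|\Pr[\chi(Y)=\cdot\mid A]-\Pr[\chi(Y)=\cdot\,]\big\|_2^2.\tag{11}
$$

Take $\chi$ to be the identity. Then (10), (11) and Cauchy–Schwarz give $J(\nu)\le CK\,I(\nu,Q_\chi)$ for every $\nu$. Any $\omega$ feasible in (2) at rate $R$ is therefore feasible in (1) at rate $CKR$. This proves the first claim.

For the second, let $m$ be a power of two and $K=3m$. A label is either a *pointer* $j\in[m]$, or one of $2m$ *vectors*: the rows of a Hadamard matrix and their negatives. The predictions are $\bot$ and the pairs $(j,s)\in[m]\times\{\pm1\}$. The prediction $\bot$ has loss zero on all vectors. The prediction $(j,s)$ has loss zero on the pointer $j$ and on the vectors $v$ with $v_j=s$. All other losses are 1.

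*One stage.* Under $\nu_j$, let $A=(j,s)$ with $s$ uniform. Let $Y=j$ with probability $1/2$, and otherwise let $Y$ be a uniform vector with $v_j=s$. Then $g(\nu_j)=1/4$ and
$$\operatorname{Var}\big(\nu_j(S|A)\big)=\tfrac14\big(\mathbb E_v[\mathbf 1_S(v)\,v_j]\big)^2.$$
The coordinates of a uniform vector are orthonormal, so these variances sum to at most $1/4$. Let $\omega$ be uniform over $j$. By (10), it is feasible in (2) at rate $C\varepsilon^2/K$.

*Many stages.* Fix any $\nu$, with label marginal $p$. Call a pointer *heavy* if $p(j)\ge1/10$. Let $\chi$ keep pointers unchanged and restrict vectors to the at most ten heavy coordinates.

If $a=\bot$, or $a=(j,s)$ with $j$ heavy, let $S_a$ be the zero-loss set of $a$. Otherwise let $S_a$ consist of $j$ and all vectors. In every case:

- $S_a$ contains the zero-loss set of $a$;
- $S_a$ is a union of at most $2^{10}+1$ fibers of $\chi$;
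- $p(S_a)\le1-\min_{a'}\mathbb E\,\ell(a',Y)+1/10$.

By Cauchy–Schwarz and (11),

$$
g(\nu)\le\tfrac1{10}+\mathbb E\big[\nu(S_A|A)-p(S_A)\big]\le\tfrac1{10}+C\sqrt{J(\nu)}/\varepsilon .
$$

Jensen's inequality now gives $\alpha^\star(R,1)\le1/10+C\sqrt R/\varepsilon$. ∎

## B Hard Instances with Short Inputs

Perturb each $\mu_u$ slightly, within its support, so that its probabilities are dyadic, and keep $\nu_u(\cdot|a)$ fixed. The properties in Section 5.1 survive, with arbitrarily small changes to $R'$ and $\gamma_0$.

Let $t$ be the least even integer that is at least $4+4b/(\gamma n)$. Let an input consist of $c$ and, for each $u$, a uniformly random polynomial of degree less than $t$ over a binary field of size $\Theta(N')$. Obtain $a_{j,u}\sim\mu_u$ from the leading bits of the value of this polynomial at $j$. Each input then has $O(tn)=O(b+n)$ bits, and each hypothesis can be evaluated in time polynomial in $b+n$. Given $\sigma$ and $\mathbf c$, the codewords are $t$-wise independent.

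Independence across $j$ was used twice. Bessel's inequality needs only pairwise independence. In Lemma 7, we replace the Chernoff bound by the following bound from [3]. If $t\ge4$ is even and $X$ is a sum of $t$-wise independent $[0,1]$ variables, then
$$\Pr[|X-\mathbb EX|\ge a]\le8\Big(\frac{t\,\mathbb EX+t^2}{a^2}\Big)^{t/2}.$$
We apply it with $\mathbb EX\le e^{\gamma n}$, $a=\gamma e^{\gamma n}$ and $t=e^{o(n)}$. For large $n$ this gives $\zeta\le8e^{-\gamma nt/4}$. Thus $2^b\zeta\to0$, and the lower bound for split protocols holds as before.
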